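\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\rl}{\rho^{\rm lb}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\begin{document}
\title{Minimum HGR Correlation Principle with Many Classes:\\ A Sharp Grothendieck-Type Inequality\\ and the Threshold for Additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If only the pairwise marginals of discrete features $\bX=(X_1,\ldots,X_p)$ and a label $Y$ are known, how small can the Hirschfeld-Gebelein-R\'enyi (HGR) maximal correlation between $\bX$ and $Y$ be? Farnia, Razaviyayn, Kannan and Tse bounded it from below by the correlation of the best additive predictor, and studied equality for a binary label. We treat labels with any number $k$ of classes. First we prove a converse. For marginals with a fixed amount of noise and bounded feature covariance, the minimum is at most a constant times the additive bound, and the constant depends on neither $p$ nor $k$. Next we determine the best constant when all pairwise dependence is weak. It is the reciprocal of the largest correlation that one feature can have with a Gaussian vector, which gives $\sqrt{\pi/2}$ for unbiased bits. Finally, for weakly correlated features and equally likely classes, we show that the additive bound is exact whenever it is below $c/\sqrt{k}$, and that it can be off by almost the full constant at $C/\sqrt{k}$. Exactness rests on a new discrepancy theorem: every matrix of operator norm one has an exactly pairwise independent random signing whose discrepancy is always below an absolute constant.
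\end{abstract}

\section{Introduction}
The HGR maximal correlation \cite{hirschfeld,gebelein,renyi} of two random variables is
\[
\rho_m(\bX,Y)=\sup_{f,g}\ \E[f(\bX)g(Y)],
\]
where $f(\bX)$ and $g(Y)$ have mean zero and variance one. Its square is the largest fraction of the variance of a statistic of $Y$ that can be explained by $\bX$.

In high dimensional prediction, the joint law of $(\bX,Y)$ cannot be estimated, but its pairwise marginals can. A cautious model is then the one with the least dependence that fits those marginals. Globerson and Tishby \cite{gt} measured dependence by mutual information, and Eban, Mezuman and Globerson \cite{emg} studied the related worst case classification error. Farnia, Razaviyayn, Kannan and Tse \cite{frkt} proposed minimizing $\rho_m$. We write $\rho^*$ for this minimum. Restricting $f$ to additive functions $\sum_i f_i(X_i)$ gives a lower bound $\rl$, which is a canonical correlation and is easy to compute from the marginals.

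For a continuous scalar target and given second moments, the Gaussian law attains the analogous linear bound \cite{frkt}. For discrete features and a binary label, it is shown in \cite{frkt} that $\rho^*=\rl$ exactly when some consistent distribution has an additive regression function, and that this happens in a neighborhood of the uniform distribution of unspecified size. The R\'enyi classifier \cite{rft} is built on this result. Neither paper bounds $\rho^*$ from above when additivity fails, and both assume a binary label.

That assumption removes the maximization over $g$. With $k$ classes, one distribution has to conceal $k-1$ functions of the label at once. The obvious candidate, which draws the features independently given the label, can reveal the label almost perfectly even when $\rl$ is tiny. This leads to the following question.

\noindent{\bf Question:} For a label with arbitrarily many classes, can pairwise marginals force substantially more dependence than additive prediction detects? When do they force none at all?

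In Section~\ref{sec:general} we prove $\rho^*\le C\rl$ for noisy marginals with bounded feature covariance, with $C$ independent of $p$ and $k$. Examples show that neither hypothesis can be dropped. In Section~\ref{sec:sharp} we find the optimal $C$ under weak pairwise dependence, for every feature distribution. It is always larger than one, so the Gaussian identity of \cite{frkt} has no exact discrete analogue, even for arbitrarily weak dependence. For unbiased bits it equals $\sqrt{\pi/2}$, the constant of the little Grothendieck theorem \cite{pisier}. In Section~\ref{sec:additive} we show that the gap first appears when $\rl$ is of order $k^{-1/2}$.

The last result uses the recent proof of the Koml\'os conjecture by Guo, Fang and Lu \cite{gfl}, simplified by Karingula and Lovett \cite{kl}. Their theorem produces one signing of constant discrepancy, whereas we need a distribution of such signings with prescribed pairwise marginals. The closest earlier result that we know is the Gram--Schmidt walk design \cite{hssz}. It bounds the covariance of the signs from above, without prescribing it, and gives subgaussian tails for the discrepancy rather than a constant bound.

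\section{Minimum HGR correlation distribution: arbitrary labels}
\label{sec:general}
Each feature takes values in $[m]=\{1,\ldots,m\}$, and the label takes $k\ge2$ values with probabilities $q(y)>0$. By \emph{marginals} we mean probability tables for the pairs $(X_i,X_j)$ and $(X_i,Y)$ that agree on $q$ and on the law $\nu_i$ of each $X_i$. Let $\cC$ be the class of joint distributions with these tables, so that $\rho^*=\min_{\cC}\rho_m(\bX,Y)$.

Put $\V=\{z\in\R^m:\sum_a z(a)=0\}$, and encode the features by
\[
w=w(\bX)=(e_{X_i}-\nu_i)_{i\le p}\in\V^p .
\]
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Inequalities between vectors are entrywise. The marginals determine
\[
\Sigma=\E[ww^T],\qquad u(y)=\E[w\mid Y=y],\qquad G=\sum_y q(y)u(y)u(y)^T .
\]
Operators on $\V^p$ are viewed as $p\times p$ block matrices, and $\off(M)$ is $M$ with its diagonal blocks set to zero. Let $D=\Sigma-\off(\Sigma)$. Its blocks $D_i={\rm diag}(\nu_i)-\nu_i\nu_i^T$ have trace at most one. If $\nu_i\ge\delta$, then $D_i\succeq\delta I$ on $\V$, and $m\le1/\delta$. Throughout, $0<\delta\le1/2$.

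A distribution with label law $q$ belongs to $\cC$ exactly when $\E[w\mid Y]=u(Y)$ and $\off(\E[ww^T])=\off(\Sigma)$. The centered additive functions are the functions $\theta^Tw$. Optimizing over $g$ shows that $\rl$ is the smallest $r\ge0$ with
\begin{equation}\label{eq:lb}
G\preceq r^2\Sigma .
\end{equation}
Optimizing over $f$ instead gives $\rho_m^2=\sup_g\E\big[\E[g(Y)\mid\bX]^2\big]$.

Our main construction hides the label in a list of decoys. Part (i) of the next lemma is the familiar variance computation for independent summands, as in \cite{dks}. Part (ii) shows that an adaptively weighted sum over the list still responds exactly linearly to the hidden entry.

\begin{lem}\label{lem:list}
Let $(Y^l,\xi_l)$, $l=1,\ldots,L$, be i.i.d.\ pairs, where $Y^l\sim q$ and $\xi_l$ is a bounded centered vector with $\E[\xi_l\mid Y^l=y]=v(y)$. Let $J$ be independent and uniform on $[L]$, and put $Y=Y^J$.

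(i) If $\bX$ is a function of the list and of randomness independent of the list and $J$, then $\rho_m(\bX,Y)\le L^{-1/2}$.

(ii) Let $F=\sum_l T_l\xi_l$, where each $T_l$ is a bounded matrix-valued function of the first $l-1$ pairs. Then
\[
\E[F\mid Y=y]=\Big(\frac1L\sum_l\E T_l\Big)v(y),\qquad \Cov(F)=\sum_l\E\big[T_l\Cov(\xi_1)T_l^T\big].
\]
\end{lem}
\begin{proof}
Given the list and the additional randomness, $g(Y)$ has mean $L^{-1}\sum_l g(Y^l)$. This has second moment $1/L$ when $g$ is standardized, and Jensen's inequality gives (i).

For (ii), condition on $J=j$ and $Y^j=y$. The pairs remain independent. For $l\ne j$, the vector $\xi_l$ is centered and independent of $T_l$, so its term has mean zero. The law of $T_j$ is unchanged, so the remaining term has mean $(\E T_j)v(y)$. Now average over $j$. The covariance formula holds because the terms of $F$ are martingale differences.
\end{proof}

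Small errors in the feature covariance are repaired by Krivine's sine construction \cite{krivine}.

\begin{lem}\label{lem:repair}
Suppose $\nu_i\ge\delta$ for all $i$. Let $\Gamma$ be symmetric with zero diagonal blocks and $\|\Gamma\|\le\delta^3/2$. Then some law of $\bX$ has $X_i\sim\nu_i$ and $\off(\E[ww^T])=\Gamma$.
\end{lem}
\begin{proof}
Use an orthonormal basis in each copy of $\V$, and put $\Gamma'=\Gamma/\delta^3$. The operator norm is submultiplicative under entrywise products. Hence the matrix with entries $\sin(\pi\Gamma'_{ab}/2)$ has norm at most $\sinh(\pi/4)<1$, and adding $I$ to it gives a correlation matrix. By the arcsine formula, the sign vector $\sigma$ of a Gaussian with this correlation matrix has covariance $I+\Gamma'$. The vector $F=\delta^{3/2}\sigma$ satisfies $|F_i|\le\delta$. Given $F$, draw the $X_i$ independently from $\nu_i+F_i$.
\end{proof}

Call the marginals \emph{$\delta$-smooth} if the following hold.
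\begin{itemize}
\item[(S1)] $\bbP(X_i=a\mid Y=y)\ge\delta$ for all $i,a,y$.
\item[(S2)] Some law of $\bX$ has $X_i\sim\nu_i$ and $\off(\E[ww^T])=\off(\Sigma)/(1-\delta)$.
\end{itemize}
For example, start from any joint distribution and independently resample each $X_i$ from $\nu_i$ with probability $\tau$. The resulting marginals are $\delta$-smooth with $\delta=\tau\min_{i,a}\nu_i(a)$.

\begin{thm}\label{thm:general}
Suppose that the marginals are $\delta$-smooth and $\cC\ne\emptyset$, and put $\Lambda=\max\{1,\|\Sigma\|\}$. Then, for all $p$ and $k$,
\[
\rl\ \le\ \rho^*\ \le\ 8\,\delta^{-3}\sqrt{\Lambda}\ \rl .
\]
If $30\Lambda(\rl)^2\le\delta^6$, then $\cC\neq\emptyset$ follows from the other hypotheses.
\end{thm}
\begin{proof}
Write $\rho=\rl$. If $\rho=0$, then $u=0$ and we take $\bX$ independent of $Y$. If $30\Lambda\rho^2>\delta^6$, the claim follows from $\rho^*\le1$. Otherwise set
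\[
L=\Big\lfloor\frac{\delta^6}{30\Lambda\rho^2}\Big\rfloor\ge1,\qquad \lambda=L\rho^2\le\frac{\delta^6}{30\Lambda},\qquad \eta=\frac\delta3,\qquad v=\frac{u}{1-\eta}.
\]
By (S1), $\nu_i+v_i(y)\ge\delta-\eta\ge\delta/2$. By \eqref{eq:lb} and $1-\eta\ge5/6$,
\[
\|\Cov v(Y)\|\le\tfrac{36}{25}\Lambda\rho^2,\qquad \E|v_i(Y)|^2\le\tfrac{36}{25}\rho^2 .
\]
We use Lemma~\ref{lem:list} with $\xi_l=v(Y^l)$.

\emph{Step 1: stopped sums.} Let $S_{l,i}=\sum_{j\le l}v_i(Y^j)$, and let $h_{l,i}$ be the indicator that $|S_{j,i}|\le\delta/4$ for all $j<l$. Doob's inequality gives
$\bbP(h_{l,i}=0)\le\frac{16}{\delta^2}\cdot\frac{36}{25}\lambda\le\delta/4$.
Therefore $a_i=L^{-1}\sum_l\E h_{l,i}\ge1-\delta/4\ge7/8$. Define
\[
F_i=\frac1{a_i}\sum_l h_{l,i}\,v_i(Y^l).
\]
If $t$ is the last index with $h_{t,i}=1$, then
\[
a_i(\nu_i+F_i)=\big(\nu_i+v_i(Y^t)\big)+S_{t-1,i}-(1-a_i)\nu_i\ \ge\ \frac\delta2-\frac\delta4-\frac\delta4=0 .
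\]
So $\nu_i+F_i$ is a probability vector. The multipliers are block diagonal of norm at most $8/7$, and Lemma~\ref{lem:list}(ii) gives
\[
\E[F\mid Y]=v(Y),\qquad \|\Cov F\|\le2\Lambda\lambda,\qquad \E|F_i|^2\le2\lambda .
\]

\emph{Step 2: inserting the feature correlations.} Put $s_i=\max_a\{-F_i(a)/\nu_i(a)\}\in[0,1]$. Then $\E s_i^2\le2\lambda/\delta^2\le\eta^2$. Thus
\[
r_i=\frac{1-\eta}{1-\E s_i}\,(1-s_i)
\]
satisfies $0\le r_i\le1-s_i$, $\E r_i=1-\eta$ and $\Var r_i\le2\lambda/\delta^2$.

Since $(1-\eta)^3\ge1-\delta$, we can mix the law in (S2) with the product law to obtain $\bX^0$ with marginals $\nu_i$ and covariance
\[
\Sigma^0=D+\frac{\off(\Sigma)}{(1-\eta)^3}\preceq\frac{\Sigma}{(1-\eta)^3}\preceq2\Lambda I .
\]
Take $\bX^0$ independent of the list and $J$. Given the list and $\bX^0$, draw the $X_i$ independently from
\[
r_i\,e_{X_i^0}+(1-r_i)\nu_i+F_i .
\]
This is a probability vector because $1-r_i\ge s_i$. Let $R$ be the block diagonal operator with blocks $r_iI$. The conditional mean of $w$ is $F+Rw(\bX^0)$. Hence $\E[w\mid Y]=v(Y)$, and
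\[
\off(\E[ww^T])=\frac{\off(\Sigma)}{1-\eta}+\off(M),\qquad M=\Cov F+\E\big[(R-\E R)\Sigma^0(R-\E R)\big].
\]
Here $M\succeq0$ and $\|M\|\le2\Lambda\lambda+4\Lambda\lambda/\delta^2\le\delta^4/6$. Both $M$ and its block diagonal part lie between $0$ and $\|M\|I$, so $\|\off(M)\|\le\delta^4/6$.

\emph{Step 3: repair.} With probability $\eta$, replace $\bX$ by an independent sample from Lemma~\ref{lem:repair} with $\Gamma=-(1-\eta)\off(M)/\eta$. This is allowed because $\|\Gamma\|\le\delta^3/2$. Now $\E[w\mid Y]=u(Y)$ and $\off(\E[ww^T])=\off(\Sigma)$, so the distribution is in $\cC$. Lemma~\ref{lem:list}(i) gives $\rho_m^2\le1/L\le60\Lambda\rho^2/\delta^6$.
\end{proof}

\begin{rmk}
Suppose that only the tables of $(X_i,Y)$ are prescribed, that they satisfy (S1), and that $r=\max_i\rho_m(X_i,Y)$. Run Step 1 with $r$ in place of $\rho$ and $\Lambda=1$, ignoring the bound on $\|\Cov F\|$. Draw $X_i$ from $\nu_i+F_i$ with probability $1-\eta$, and from $\nu_i$ otherwise. This gives $\rho_m(\bX,Y)\le8\delta^{-3}r$. Thus any number of noisy features can be coupled so that together they are only a constant factor more correlated with the label than the best single one.
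\end{rmk}

\begin{rmk}
Condition (S1) cannot be dropped. Let $W$ have rows $(0,1,1,1)$, $(1,0,1,-1)$, $(1,-1,0,1)$ and $(1,1,-1,0)$, so that $WW^T=3I$. Let $Y$ be uniform on the rows of $W^{\otimes n}$ and their negatives. Put $X_i=Y_i$ when $Y_i\neq0$, and let $X_i$ be an independent fair sign otherwise. The features are pairwise independent, and $\rl=(3/4)^{n/2}$. Any two rows are orthogonal and have overlapping supports, so any two labels have opposite signs in some coordinate. Hence $\bX$ determines $Y$ under every distribution in $\cC$, and $\rho^*=1$.
\end{rmk}

\begin{rmk}
Some dependence on $\Lambda$ is also necessary. Let $V$ be uniform on $\{\pm e_1,\ldots,\pm e_{2d}\}$. Take as features $N$ copies of $\langle s,V\rangle$ for each $s\in\{\pm1\}^{2d}$. With probability $1/4$, replace all features by independent fair signs. The label records which half of the $2d$ coordinates supports $V$, together with a uniform sign vector on that half that agrees with $V$ on its support. These marginals are $1/8$-smooth. Since $\Cov\E[V\mid Y]=\Cov(V)/d$, they have $\rl\le d^{-1/2}$.

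Now take any distribution in $\cC$. Let $T_s\in[-1,1]$ be the average of the copies indexed by $s$, and put $\hat V=4^{-d}\sum_s sT_s$. The second moment of $T_s-\langle s,\hat V\rangle$ is fixed by the marginals and is $O(1/N)$. So $\|\hat V\|_1=\max_s\langle s,\hat V\rangle\le1+o(1)$, with an error tending to zero in $L^2$ as $N\to\infty$. Also $\E[\hat V\mid Y]=\frac34\E[V\mid Y]$, so the half of $\hat V$ named by $Y$ has expected $\ell_1$ norm at least $3/4$. The difference of the $\ell_1$ norms of the two halves therefore has correlation at least $1/2-o(1)$ with the indicator of the half named by $Y$. Thus $\rho^*\ge1/2-o(1)$.
\end{rmk}

\section{Minimum HGR correlation distribution: the sharp constant}
\label{sec:sharp}
Let $\nu$ be a positive probability vector on $[m]$, put $D_\nu={\rm diag}(\nu)-\nu\nu^T$, and let $Z$ be a standard Gaussian vector in $\V$. Define $b(\nu)$ as the largest $b$ for which $Z$ can be coupled with a feature $X_1\sim\nu$ so that
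\begin{equation}\label{eq:b}
\E\big[(e_{X_1}-\nu)Z^T\big]=b\,D_\nu^{1/2}.
\end{equation}
In such a coupling, all canonical correlations between the feature and $Z$ equal $b$. The Appendix shows that the maximum is attained and positive. It is less than one, since $b=1$ would force $Z=D_\nu^{-1/2}(e_{X_1}-\nu)$. Put
\[
K(\nu)=1/b(\nu)>1 .
\]
Two cases are explicit. For a bit with probabilities $(\beta,1-\beta)$, thresholding $Z$ is optimal, so $K$ equals $\sqrt{\beta(1-\beta)}$ divided by the normal density at its $\beta$-quantile. For uniform $\nu$, taking traces in \eqref{eq:b} shows that $X_1=\arg\max_aZ(a)$ is optimal. Hence
\[
K=\frac{m-1}{\sqrt m\ \E\max_{a\le m}g_a}\qquad(g_a\text{ i.i.d.\ standard normal}).
\]
This equals $\sqrt{\pi/2}$ for $m=2$ and is asymptotic to $\sqrt{m/(2\log m)}$ for large $m$.

Call the marginals \emph{$\tau$-weak} if
\[
\|\off(\Sigma)\|\le\tau,\qquad \max_{i,y}|u_i(y)|\le\tau,\qquad \rl\le\tau .
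\]

\begin{thm}\label{thm:upper}
For all $\delta,\epsilon>0$ there is $\tau>0$, independent of $p$ and $k$, with the following property. If the marginals are $\tau$-weak and $\nu_i\ge\delta$ for all $i$, then $\cC\ne\emptyset$ and
\[
\rho^*\le(1+\epsilon)\max_iK(\nu_i)\ \rl .
\]
\end{thm}

\begin{thm}\label{thm:lower}
Fix a positive probability vector $\nu$ and $\epsilon>0$. There is $C=C(\nu,\epsilon)$ such that the following holds for all large $k$ and all $\rho\in[C/\sqrt k,\,1/\log k]$. There are $O(1/\sqrt{\log k})$-weak marginals, with pairwise independent features of law $\nu$ and $k$ equally likely classes, for which $\cC\neq\emptyset$ and
\[
\rl=\rho,\qquad \rho^*\ge(1-\epsilon)K(\nu)\,\rho .
\]
\end{thm}

Both theorems are proved in the Appendix. Together they identify the constant exactly: for features of law $\nu$, the supremum of $\rho^*/\rl$ over $\tau$-weak marginals with $\rl>0$ tends to $K(\nu)$ as $\tau\to0$.

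\section{Minimum HGR correlation distribution: additive structure}
\label{sec:additive}
Theorem~\ref{thm:lower} leaves open what happens below $k^{-1/2}$. Call a distribution \emph{additive} if, for every $y$, the function $\bbP(Y=y\mid\bX)$ agrees almost surely with an additive function of the features. The best predictor of every $g(Y)$ is then additive, so $\rho_m=\rl$. When $\Sigma$ is invertible, the normal equations force an additive distribution in $\cC$ to satisfy
\begin{equation}\label{eq:additive}
\bbP(Y=y\mid\bX)=q(y)\big(1+u(y)^T\Sigma^{-1}w(\bX)\big).
\end{equation}
To construct one, we need a feature law with the prescribed pairwise marginals under which these $k$ expressions are never negative. This is a discrepancy problem, and we use the following result.

\smallskip\noindent{\bf Koml\'os theorem} (\cite[Theorem 1.1]{gfl}; see also \cite{kl}). \emph{If every column of a real matrix $A$ has Euclidean norm at most one, then $\|A\varepsilon\|_\infty\le\kappa:=3\sqrt{2\pi}$ for some sign vector $\varepsilon$.}
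\smallskip

\begin{thm}\label{thm:disc}
For every $\delta$ there are $c_\delta\in(0,\delta/2]$ and $C_\delta<\infty$ with the following property. Suppose $\nu_i\ge\delta$ for all $i$. Let $\Gamma$ be symmetric with zero diagonal blocks and $\|\Gamma\|\le c_\delta$, and let $A:\V^p\to\R^k$ have $\|A\|\le1$. Then some law of $\bX$ satisfies
\[
X_i\sim\nu_i,\qquad\off(\E[ww^T])=\Gamma,\qquad\|Aw(\bX)\|_\infty\le C_\delta\ \text{ almost surely}.
\]
In particular, for every real matrix $A$ there are pairwise independent fair signs $\sigma$ with $\|A\sigma\|_\infty\le C\|A\|$ almost surely, where $C$ is an absolute constant.
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

\begin{thm}\label{thm:additive}
Suppose that $\nu_i\ge\delta$ for all $i$, that $\|\off(\Sigma)\|\le c_\delta$, and that
\[
\rl\le C_\delta^{-1}\sqrt{\delta\,q_{\min}/2},\qquad q_{\min}=\min_yq(y).
\]
Then $\cC$ contains an additive distribution, and $\rho^*=\rl$.
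\end{thm}
\begin{proof}
We have $\Sigma\succeq(\delta/2)I$. Let $A$ have rows $u(y)^T\Sigma^{-1}$. By \eqref{eq:lb},
\[
q_{\min}A^TA\preceq\Sigma^{-1}G\Sigma^{-1}\preceq(\rl)^2\Sigma^{-1}\preceq\frac{2(\rl)^2}{\delta}I .
\]
Thus $\|C_\delta A\|\le1$. Theorem~\ref{thm:disc}, with $\Gamma=\off(\Sigma)$, gives a feature law with covariance $\Sigma$ and $\|Aw\|_\infty\le1$. The expressions \eqref{eq:additive} are then nonnegative, and they sum to one because $\sum_yq(y)u(y)=0$. Use them to generate $Y$. We obtain $\bbP(Y=y)=q(y)$ and $\E[w\,\mathbf 1\{Y=y\}]=q(y)u(y)$, so the distribution is in $\cC$.
\end{proof}

For equally likely classes, Theorems~\ref{thm:lower} and~\ref{thm:additive} place the threshold for guaranteed exactness at $\rl=\Theta(k^{-1/2})$, with no logarithmic gap. We close with three remarks.

\begin{rmk}
The use of discrepancy theory is inherent. Let $A$ have rows $a_1,\ldots,a_r$ and $\|A\|\le1$. Prescribe pairwise independent fair signs $\sigma$ as features, a uniform label in $\{\pm\}\times[r]$, and $\E[\sigma\mid Y=(\pm,j)]=\pm ta_j$. Then $\rl\le t\sqrt{2q_{\min}}$, so Theorem~\ref{thm:additive} applies for a small absolute constant $t$. By \eqref{eq:additive}, every point in the support of the additive distribution has $\|A\sigma\|_\infty\le1/t$. Hence Theorem~\ref{thm:additive} implies the Koml\'os bound for all matrices of operator norm at most one, including all orthogonal matrices.
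\end{rmk}

\begin{rmk}
Theorem~4 of \cite{frkt} states that tightness is equivalent to the least squares fit lying in $[0,1]$ on all of $[m]^p$. That condition is sufficient but not necessary. Let $X_1,\ldots,X_4$ be uniform signs conditioned to have product $-1$, and let $Y=\frac12+\frac14\sum_iX_i\in\{0,1\}$. The features are pairwise independent and $\rho^*=\rl=1$, yet the fit equals $3/2$ at $(1,1,1,1)$. Only the support matters, and Theorem~\ref{thm:disc} works by choosing it.
\end{rmk}

\begin{rmk}
Theorems~\ref{thm:upper} and~\ref{thm:additive} require weakly correlated features. For strongly correlated features we have only Theorem~\ref{thm:general}, whose exponents of $\delta$ and $\Lambda$ we do not claim to be optimal. We also have not determined the worst ratio $\rho^*/\rl$ when $\rl\sqrt k$ is an intermediate constant.
\end{rmk}

\section{Appendix}
\subsection{Two auxiliary lemmas}
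The first lemma supplies bounded noise with an exact covariance. It is a version of a theorem of Ball and Prodromou \cite{bp}, and with our constant it follows quickly from the Koml\'os theorem.

\begin{lem}\label{lem:noise}
Let $0\preceq S\preceq I$ act on an $n$-dimensional Euclidean space, and let $B$ be a linear map from that space to $\R^r$ with $\|B\|\le1$. There is a finitely supported centered vector $W$ with covariance $S$ and $\|BW\|_\infty\le\kappa$.
\end{lem}
\begin{proof}
Let $\Omega=\{z:\|Bz\|_\infty\le\kappa,\ |z|\le\sqrt n\}$. Given a symmetric $Q$, take its orthonormal eigenvectors $z_j$ with positive eigenvalues. The Koml\'os theorem gives signs with $z=\sum_j\varepsilon_jz_j\in\Omega$. Writing $Q_+$ for the positive part of $Q$, we have $z^TQz=\tr Q_+\ge\tr(QS)$. By separation, $S$ belongs to the compact convex set ${\rm conv}\{zz^T:z\in\Omega\}$. Choose $z$ according to a finite convex combination representing $S$, and multiply it by a fair sign.
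\end{proof}

The second lemma records the properties of $b(\nu)$ that we need. Let $\mathcal P$ be the probability simplex in $\R^m$.

\begin{lem}\label{lem:dual}
Suppose $\nu\ge\delta$. Then $b(\nu)$ is attained and is bounded below by a positive constant depending only on $\delta$. For $0\le b\le b(\nu)$ there is a measurable $\varphi:\V\to\mathcal P-\nu$ with $\E\varphi(Z)=0$ and $\E[\varphi(Z)Z^T]=bD_\nu^{1/2}$. Moreover, there are $c\in\V$ and an operator $B$ on $\V$ such that
\begin{equation}\label{eq:dual}
\tr(B^TD_\nu^{1/2})=1,\qquad \E\max_a\langle e_a-\nu,\,c+BZ\rangle=b(\nu).
\end{equation}
\end{lem}
\begin{proof}
A coupling is described by $\varphi(Z)=\E[e_{X_1}-\nu\mid Z]$. The set $\mathcal M$ of all pairs $(\E\varphi(Z),\E[\varphi(Z)Z^T])$, with $\varphi$ taking values in $\mathcal P-\nu$, is convex. It is compact by weak compactness. Its support function is
\[
h(c,B)=\E\max_a\langle e_a-\nu,\,c+BZ\rangle\ \ge\ \delta\,\E|c+BZ| ,
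\]
because $\mathcal P-\nu$ contains the ball of radius $\delta$ in $\V$. Since $m\le1/\delta$, the set $\mathcal M$ contains a ball about the origin whose radius depends only on $\delta$. This proves the first two assertions. The point $(0,b(\nu)D_\nu^{1/2})$ lies on the boundary of $\mathcal M$. A supporting functional there satisfies $b(\nu)\tr(B^TD_\nu^{1/2})=h(c,B)>0$, and rescaling it gives \eqref{eq:dual}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
We replace the stopped sums of Theorem~\ref{thm:general} by martingales that follow the heat flow of an optimal Gaussian coupling. Brownian martingales of a similar kind are used for rounding in \cite{en}.

Fix a small $\epsilon'>0$. Constants in $O(\cdot)$ depend only on $\delta$ and $\epsilon'$, and $\tau$ is small in terms of these. Write $\rho=\rl$. If $\rho=0$, Lemma~\ref{lem:repair} gives a distribution in $\cC$ with $\bX$ independent of $Y$. So assume $\rho>0$.

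Put $b_0=\min_ib(\nu_i)$ and $b=(1-\epsilon')b_0$. Let $\varphi_i$ be given by Lemma~\ref{lem:dual} for $\nu_i$ and $b_0$. Define
\[
\psi_i(t,z)=(1-\epsilon')\,\E\varphi_i\big(z+\sqrt{1-t}\,Z\big),\qquad0\le t\le1-\epsilon' .
\]
This function solves $\partial_t\psi_i+\frac12\Delta\psi_i=0$. Its derivatives of any fixed order are $O(1)$, since $\varphi_i$ is bounded and $1-t\ge\epsilon'$. Also,
\[
\nu_i+\psi_i\ge\epsilon'\delta,\qquad\psi_i(0,0)=0,\qquad\nabla\psi_i(0,0)=bD_i^{1/2},
\]
where the last identity follows by differentiating the Gaussian density.

\emph{Isotropic increments.} Set
\[
\eta=\sqrt\tau,\qquad v=\frac{D^{-1/2}u}{(1-\eta)b},\qquad\sigma^2=\frac{(1+\tau/\delta)\rho^2}{(1-\eta)^2b^2},\qquad L=\Big\lfloor\frac{1-\epsilon'}{\sigma^2}\Big\rfloor .
\]
Since $\Sigma\preceq(1+\tau/\delta)D$, inequality \eqref{eq:lb} gives $\Cov v(Y)\preceq\sigma^2I$. Note that $\sigma=O(\tau)$. Apply Lemma~\ref{lem:noise} to the inclusion of $\V^p$ in $\R^{mp}$. It gives centered noise $\zeta$ with covariance $\sigma^2I-\Cov v(Y)$ and $\|\zeta\|_\infty\le\kappa\sigma$. Using independent copies of this noise, put $\xi_l=v(Y^l)+\zeta_l$. Then
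\[
\Cov\xi_l=\sigma^2I,\qquad|\xi_{l,i}|=O(\tau)\quad\text{for every block }i .
\]

\emph{One block.} Fix $i$ and suppress it in $\xi$ and $\psi$. Put $S_l=\sum_{j\le l}\xi_j$ and $t_l=l\sigma^2$. For $f=\psi$ or $f=\nabla\psi$, define
\[
R^f_l=f(t_l,S_l)-f(0,0)-\sum_{j\le l}\nabla f(t_{j-1},S_{j-1})\xi_j .
\]
By Taylor's formula and the heat equation, the $j$th increment of $R^f$ is
\[
\tfrac12\big(\nabla^2f[\xi_j,\xi_j]-\sigma^2\Delta f\big)+O\big(|\xi_j|^3+\sigma^2|\xi_j|+\sigma^4\big),
\]
with derivatives evaluated at $(t_{j-1},S_{j-1})$. The first terms are martingale differences, and their second moments sum to $O(L\tau^2\sigma^2)=O(\tau^2)$. The expected absolute values of the remainders sum to $O(L\tau\sigma^2)=O(\tau)$. Doob's inequality gives
\begin{equation}\label{eq:taylor}
\E\max_{l\le L}|R^f_l|=O(\tau).
\end{equation}

Let $h_l$ be the indicator that $|R_j^\psi|\le\epsilon'\delta/2$ for all $j<l$. Define
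\[
T_l=h_l\nabla\psi(t_{l-1},S_{l-1}),\qquad F_i^0=\sum_lT_l\xi_l,\qquad\bar T=\frac1L\sum_l\E T_l .
\]
If $l$ is the last index with $h_l=1$, then $F_i^0=\psi(t_{l-1},S_{l-1})-R^\psi_{l-1}+O(\tau)$. Hence $|F_i^0|=O(1)$ and $\nu_i+F_i^0\ge\epsilon'\delta/2-O(\tau)$.

By \eqref{eq:taylor} for $f=\psi$, we have $\bbP(h_l=0)=O(\tau)$. By \eqref{eq:taylor} for $f=\nabla\psi$, we have $\E\nabla\psi(t_l,S_l)=bD_i^{1/2}+O(\tau)$. Therefore $\bar T=bD_i^{1/2}+O(\tau)$. Put
\[
F_i=bD_i^{1/2}\,\bar T^{-1}F_i^0 .
\]
Then $F_i=F_i^0+O(\tau)$, so $\nu_i+F_i$ is a probability vector. Lemma~\ref{lem:list}(ii) gives the exact identity
\[
\E[F_i\mid Y]=bD_i^{1/2}v_i(Y)=u_i(Y)/(1-\eta).
\]

\emph{All blocks.} The multipliers defining $F$ are block diagonal, and $\Cov\xi_l=\sigma^2I$. By Lemma~\ref{lem:list}(ii), $\Cov F$ is block diagonal. Given $F$, draw the $X_i$ independently from $\nu_i+F_i$. With probability $\eta$, replace $\bX$ by an independent sample from Lemma~\ref{lem:repair} with $\Gamma=\off(\Sigma)/\eta$, whose norm is at most $\sqrt\tau$. The resulting distribution is in $\cC$, and
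\[
\rho_m\le L^{-1/2}=\big(1+O(\sqrt\tau)\big)(1-\epsilon')^{-3/2}\rho/b_0 .
\]
Choosing first $\epsilon'$ and then $\tau$ small enough proves the theorem.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
The idea is that the posterior mean of a suitable label statistic is essentially sparse, while sparse combinations of randomly rotated basis vectors look Gaussian. Constants in this proof may depend on $\nu$.

Put $p=\lfloor k/(2m-2)\rfloor$ and $n=p(m-1)$, so that $k/4\le n\le k/2$ for large $k$. Let $g$ map $2n$ of the labels bijectively to $\pm e_1,\ldots,\pm e_n\in\R^n$, and map the others to zero. For a uniform label, $\E g(Y)=0$ and $\Cov g(Y)=(2/k)I$. Given an isometry $U:\R^n\to\V^p$, prescribe pairwise independent features of law $\nu$ and
\[
u(y)=\rho\sqrt{k/2}\ D^{1/2}Ug(y).
\]
Then $\Sigma=D$ and $G=\rho^2D$, so $\rl=\rho$.

\emph{Choice of $U$.} Take $c$ and $B$ from \eqref{eq:dual}, and write $b=b(\nu)$. For a unit vector $\theta\in\R^n$, put
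\[
\Phi(\theta)=\frac1p\sum_{i=1}^p\max_a\big\langle e_a-\nu,\ c+\sqrt n\,B(U\theta)_i\big\rangle .
\]
This is an $O(1)$-Lipschitz function of $U\theta$. Choose $U$ from the Haar measure, so that $U\theta$ is uniform on the sphere. The vector $\sqrt n\,U\theta$ can be coupled with a standard Gaussian at expected distance $O(1)$. Hence $\E\Phi(\theta)=b+O(p^{-1/2})$.

We use concentration on the sphere \cite{ledoux}: a $1$-Lipschitz function on the unit sphere of $\R^n$ exceeds its mean by $t$ with probability at most $2e^{-c_0t^2n}$, for an absolute constant $c_0>0$. Fix a small $t>0$ and let $s=\lceil t^3n\rceil$. The unit vectors with at most $s$ nonzero entries have a net of size $\exp(O(t^3\log(1/t))n)$ on which $\Phi$ is approximated to within $t$. By a union bound, with probability tending to one,
\begin{equation}\label{eq:sparse}
\Phi(\theta)\le b+3t\quad\text{for all such unit vectors }\theta .
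\end{equation}
The same concentration inequality gives $\max_{i,j}|(Ue_j)_i|=O(\sqrt{\log n/n})$ with probability tending to one. Fix $U$ with both properties. Then $|u_i(y)|=O(\rho\sqrt{\log k})$. So for large $k$ the tables are nonnegative and $O(1/\sqrt{\log k})$-weak, and $\cC\ne\emptyset$ by Theorem~\ref{thm:upper}.

\emph{The lower bound.} Consider any distribution in $\cC$, with maximal correlation $\rho_m$. Put $\alpha=\E[g(Y)\mid\bX]$. Then $\|\alpha\|_1\le1$. Applying the definition of $\rho_m$ to each coordinate of $g$ gives $\E|\alpha|^2\le2n\rho_m^2/k$. Let $\bar B$ act as $B$ on each block. The marginals and \eqref{eq:dual} give
\begin{equation}\label{eq:test}
\E\langle w,\bar BU\alpha\rangle=\E\langle u(Y),\bar BUg(Y)\rangle=\rho\,p\sqrt{2/k}.
\end{equation}

Let $\chi=|p^{-1}\sum_i\langle w_i,c\rangle|$. By pairwise independence, $\E\chi^2=O(1/p)$. For a unit vector $\theta$ with at most $s$ nonzero entries, \eqref{eq:sparse} implies
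\[
\langle w,\bar BU\theta\rangle\le\frac p{\sqrt n}(b+3t+\chi).
\]
Split $\alpha$ into its $s$ largest entries in absolute value and a remainder. The remainder has Euclidean norm at most $s^{-1/2}$, and $|w|\le\sqrt{2p}$. Therefore
\[
\langle w,\bar BU\alpha\rangle\le\frac p{\sqrt n}(b+3t+\chi)|\alpha|+\|B\|\sqrt{2p/s}.
\]
Take expectations, apply the Cauchy--Schwarz inequality, and compare with \eqref{eq:test}. For large $k$ we obtain
\[
\rho\le(b+4t)\rho_m+\|B\|\sqrt{k/(ps)}=(b+4t)\rho_m+O\big(t^{-3/2}k^{-1/2}\big).
\]
Choosing $t$ small and then $C$ large gives $\rho_m\ge(1-\epsilon)\rho/b$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:disc}}
Put $\kappa_1=\sqrt2\,\kappa$. By stacking two matrices, the Koml\'os theorem and Lemma~\ref{lem:noise} each apply to two matrices simultaneously, with bound $\kappa_1$. Set
\[
s=\delta/\kappa_1,\qquad N=\lceil4\kappa_1^6/\delta^4\rceil,\qquad c_\delta=s^2/4,\qquad C_\delta=N+2+\sqrt2\,\kappa_1 .
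\]

Let $Q=Q_+-Q_-$ be symmetric with zero diagonal blocks, split into its positive and negative parts. Since $\tr Q=0$, we have $\tr Q_+=\tr Q_-=:T$. We will construct a law with $X_i\sim\nu_i$ and $\|Aw\|_\infty\le C_\delta$ such that
\begin{equation}\label{eq:goal}
\E[w^TQw]\ge s^2T/2 .
\end{equation}
This suffices. Indeed, the matrices $\off(\E[ww^T])$, over all laws with those two properties, form a compact convex set. Since $\tr(Q\Gamma)\le2T\|\Gamma\|\le s^2T/2$, inequality \eqref{eq:goal} shows that no $Q$ separates $\Gamma$ from this set.

We run a finite martingale $F$ in $\V^p$, starting at zero. Each $P_i=\nu_i+F_i$ remains a probability vector and ends at a vertex $e_{X_i}$. The martingale property then gives $X_i\sim\nu_i$. An increment $\xi$ changes $\E[F^TQF]$ by $\E[\xi^TQ\xi]$. This change is zero if different blocks of $\xi$ are uncorrelated.

\emph{Step 1: gaining in $Q$.} Choose a signed sum $z$ of orthonormal eigenvectors spanning the positive eigenspaces of $Q$, with $\|z\|_\infty\le\kappa_1$ and $\|Az\|_\infty\le\kappa_1$. Move to $F=\pm sz$ with a fair sign. Then $P_i\ge0$, $\|AF\|_\infty\le1$ and $F^TQF=s^2T$.

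\emph{Step 2: approaching the vertices at no cost in $Q$.} Repeat the following move $N$ times. In each block, let $a,a'$ be the positions of the largest and second largest entries of $P_i$. Put $\beta_i=P_i(a')\le1/2$ and $d_i=\beta_i(e_a-e_{a'})$. The map $U:\R^p\to\V^p$ given by $Uz=(z_id_i)_i$ has norm at most one. Lemma~\ref{lem:noise} gives a centered $W$ with identity covariance, $\|W\|_\infty\le\kappa_1$ and $\|AUW\|_\infty\le\kappa_1$. Add $UW/\kappa_1$ to $F$.

This keeps $P_i\ge0$ and increases $\|AF\|_\infty$ by at most one. It leaves $\E[F^TQF]$ unchanged, because the blocks of the increment are conditionally uncorrelated.

The quantity $V_i=1-|P_i|^2$ satisfies $V_i\le2(1-P_i(a))\le2m\beta_i$. Its conditional expected decrease in one move is $2\beta_i^2/\kappa_1^2\ge V_i^2/(2m^2\kappa_1^2)$. By Jensen's inequality, $1/\E V_i$ increases by at least $1/(2m^2\kappa_1^2)$ per move, unless $\E V_i$ is already zero. After $N$ moves,
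\begin{equation}\label{eq:V}
\E V_i\le\frac{2m^2\kappa_1^2}{N}\le\frac{s^2}{2\kappa_1^2}.
\end{equation}

\emph{Step 3: rounding with a small loss in $Q$.} We use the dyadic scheme of \cite{lsv}, with an additional quadratic constraint.

First move to a fine grid. In each block, replace every cumulative sum $x$ of $P_i$ by $2^{-\ell_0}\lfloor2^{\ell_0}x+\omega_i\rfloor$, where the $\omega_i$ are independent and uniform on $[0,1)$. This move is unbiased, independent across blocks, and preserves probability vectors. It leaves $\E[F^TQF]$ unchanged and preserves \eqref{eq:V}. Choose $\ell_0$ so large that its Euclidean length is at most one.

Now take $\ell=\ell_0,\ldots,1$ in turn. At level $\ell$, all entries are multiples of $2^{-\ell}$, and each block has an even number of odd multiples. Pair these within each block, and let $n_i$ be the number of pairs in block $i$. Let $U$ have one column $(e_a-e_{a'})/\sqrt2$ for each pair, placed in its block. These columns are orthonormal.

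Let the rows of $H$ be an orthonormal eigenbasis of $U^TQ_-U$. Choose signs $\varepsilon$ with $\|AU\varepsilon\|_\infty\le\kappa_1$ and $\|H\varepsilon\|_\infty\le\kappa_1$. Add
\[
\xi=\pm\sqrt2\cdot2^{-\ell}\,U\varepsilon
\]
to $F$, with a fair sign. All entries of the $P_i$ remain in $[0,1]$ and become multiples of $2^{1-\ell}$. We have $|\xi_i|^2=2\cdot4^{-\ell}n_i$, and the bound on $H\varepsilon$ gives
\[
\xi^TQ_-\xi\le2\cdot4^{-\ell}\kappa_1^2\tr(U^TQ_-U)\le\kappa_1^2\sum_i|\xi_i|^2\tr\big((Q_-)_{ii}\big).
\]
The last inequality holds because each column of $U$ is a unit vector in a single block and $(Q_-)_{ii}\succeq0$.

After level $1$, every $P_i$ is a vertex. By orthogonality of martingale increments, the sum of $\E|\xi_i|^2$ over all levels equals the value of $\E V_i$ before the first level. By \eqref{eq:V}, the total loss in $\E[F^TQF]$ is therefore at most $s^2T/2$. Together with Step 1, this proves \eqref{eq:goal}. Finally,
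\[
\|Aw\|_\infty\le1+N+1+\sqrt2\,\kappa_1\sum_{\ell\ge1}2^{-\ell}=C_\delta .
\]
The statement about signs is the case $m=2$, $\nu_i=(1/2,1/2)$ and $\Gamma=0$.\hfill$\square$

\end{document}
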